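\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Marton's Region Is Tight under Deep Independent Interleaving, with Application to Limited-PAPR Precoding in Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the best rates that any peak-limited transmitter can deliver over a fixed multi-user multiple-input multiple-output (MIMO) downlink. We make one restriction: each user has its own independent random interleaver, drawn after the decoders are chosen. The encoder and decoders are otherwise arbitrary and may be tailored to the channel. We prove that, as the interleaving depth grows, the capacity region converges to Marton's region with private auxiliary variables. This holds for any number of users, every real channel matrix and every compact input set, and also for every memoryless broadcast channel with finite outputs. We then evaluate the resulting sum capacity under a per-antenna peak limit, for a matrix drawn once with i.i.d.\ real Gaussian entries, as the numbers of antennas and users grow proportionally. The limit is explicit and is achieved by the box-constrained least squares precoder driven by shaped symbols. The converse without interleavers remains open.
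\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} antenna arrays are affordable only if their power amplifiers are cheap, and cheap amplifiers require a low peak-to-average power ratio (PAPR). This has motivated precoders that solve a regularized least squares (RLS) problem under a bound on the amplitude at each antenna \cite{lse}. Ma \emph{et al.} \cite{ma} determined the large-system distortion and bit error probability of such a precoder. Their analysis tells a designer how to tune it. It does not say how far it is from the best transmitter that obeys the same peak limit.

Under average power constraints, that question is answered by dirty paper coding \cite{costa,wss}. The converse rests on the optimality of Gaussian inputs, which a peak limit excludes. One is left with a non-degraded broadcast channel. The classical inner bound for such channels is due to Marton \cite{marton}, and it is not tight in general, either for three receivers \cite{pp} or for two \cite{hll}.

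The receivers in \cite{ma}, however, have a useful property: none depends on how its symbols are aligned in time with those of the other users. We show that this property is enough to determine the capacity region.

\subsection{Contributions and related works}
\noindent{\bf Capacity with independently interleaved receivers.} We give each user an independent random interleaver of depth $L$, as in bit-interleaved coded modulation and interleave-division multiple access \cite{bicm,idma}. The encoder knows all interleavers, while each decoder sees only its de-interleaved output. Theorem~\ref{th:region} shows that the capacity region tends to Marton's region as $L\to\infty$. No degradedness, Gaussianity or large-system limit is needed. Thus every gain over that region, whether from common layers, aligned linear codes or multi-letter auxiliaries, requires decoders that are matched to the relative ordering of the users' symbols.

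The closest precedent we know is oblivious relaying, where randomized codebooks lead to single-letter results for certain uplink networks \cite{sand,aguerri}. There the randomization makes the channel inputs i.i.d. Here the input remains an arbitrary function of all messages and interleavers. A different single-letter description of the unrestricted two-receiver region was recently announced in \cite{sl}.

\noindent{\bf Limits of peak-limited precoding.} The works \cite{lse,ma,wu} analyze particular precoders. The works \cite{dytso,favano} bound the capacity of peak-limited point-to-point MIMO channels, the latter by means of intrinsic volumes. Theorem~\ref{th:large} gives the exact large-system sum capacity of the deeply interleaved downlink with a real Gaussian channel matrix. The matrix is static and known to all terminals, so the converse must cover codes designed for its particular realization.

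\noindent{\bf Tools.} The converse of Theorem~\ref{th:region} treats the matching between the users' time indices as a channel state. It combines the telescoping argument of Gel'fand and Pinsker \cite{gp} with a variant of the pinning method \cite{mont,rt}. Theorem~\ref{th:large} uses the Wills functional \cite{hadwiger,mourtada}, an exponential form of Gordon's inequality \cite{gordon,stojnic}, displacement convexity \cite{ags} and Costa's converse \cite{costa}.

\subsection{Paper Organization}
Section~\ref{s:model} presents the model and Section~\ref{s:main} the results. Section~\ref{s:num} gives numerical values and Section~\ref{s:conc} concludes. The proofs occupy Sections~\ref{s:proofs}--\ref{s:tech}.

\subsection{Notations}
Logarithms are natural. Entropy, differential entropy, mutual information and relative entropy are denoted by $\Ent$, $h$, $I$ and $D$. We write $U_S=(U_k)_{k\in S}$, $U_{\le l}=(U_1,\dots,U_l)$ and
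$\TC(U_S)=\sum_{k\in S}\Ent(U_k)-\Ent(U_S)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathcal N_m$ is the standard Gaussian law on $\mathbb R^m$.

\section{System model and problem formulation}\label{s:model}
A base station with $n$ antennas serves $m$ users. In slot $s$, user $k$ receives
\begin{equation}\label{eq:model}
y_k(s)=\bh_k^T\bx(s)+z_k(s),\qquad \bx(s)\in\mathcal X .
\end{equation}
The $z_k(s)$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and $\mathcal X\subset\mathbb R^n$ is compact. The matrix $\bH=[\bh_1,\dots,\bh_m]^T$ is fixed and known to everyone. A peak limit corresponds to $\mathcal X=[-\sqrt P,\sqrt P]^n$.

\noindent{\bf Interleaved codes:} A codeword occupies $N=BL$ slots, divided into $B$ frames of length $L$. The interleavers $\pi_1,\dots,\pi_m$ are independent and uniform among the permutations of $\{1,\dots,N\}$ that map each frame to itself. The de-interleaved output of user $k$ is defined by
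\[
\tilde y_k(\pi_k(s))=y_k(s).
\]
The messages $W_k$ are uniform on $\lceil e^{NR_k}\rceil$ values and independent of each other and of the interleavers. The encoder is any map from $(W_1,\dots,W_m,\pi_1,\dots,\pi_m)$ to $\mathcal X^N$. Decoder $k$ is any function of $\tilde y_k$ alone. All these maps may be designed jointly, with knowledge of $\bH$.

\noindent{\bf Capacity region:} $\mathcal C_L$ is the closure of the set of rate vectors for which the error probability, averaged over messages, noise and interleavers, can be made to vanish as $B\to\infty$. Thus $\mathcal C_1$ is the ordinary capacity region, and $\mathcal C_L\subseteq\mathcal C_1$.

The interleavers do not affect schemes that give each user its own i.i.d.\ random codebook, such as linear precoding, RLS precoding and dirty paper coding. They do obstruct schemes in which several users decode the same codeword.

\noindent{\bf Marton's region:} Let $U_1,\dots,U_m$ be finite-valued and jointly distributed with an input $\bx$, with $(U_1,\dots,U_m)-\bx-\by$ a Markov chain. Set
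\begin{equation}\label{eq:Psi}
\Psi(U_S):=\sum_{k\in S}I(U_k;y_k)-\TC(U_S)=\Ent(U_S)-\sum_{k\in S}\Ent(U_k|y_k).
\end{equation}
Let $\mathcal M$ be the closed convex hull of all $\mathbf R\in\mathbb R_+^m$ that satisfy, for some such variables,
\begin{equation}\label{eq:marton}
\sum_{k\in S}R_k\le\Psi(U_S)\qquad\text{for all }S\subseteq\{1,\dots,m\}.
\end{equation}
This is Marton's region with one private auxiliary per user and no common auxiliary. The definitions of $\mathcal C_L$ and $\mathcal M$ apply to any memoryless broadcast channel.

The following assumptions are needed only for the large-system results.

\begin{assumption}\label{a:1}
$\mathcal X=[-\sqrt P,\sqrt P]^n$, and $m,n\to\infty$ with $\delta=m/n$, $P$ and $\sigma$ fixed and positive.
\end{assumption}
\begin{assumption}\label{a:2}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/n)$. They are drawn once, before the code is designed.
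\end{assumption}

\section{Main results}\label{s:main}
\subsection{Capacity region of a fixed channel}

\begin{theorem}[Capacity region under independent interleaving]\label{th:region}
Consider the channel \eqref{eq:model} with any $m$, $n$, $\bH$, $\sigma>0$ and compact $\mathcal X$, or any $m$-receiver memoryless broadcast channel with finite output alphabets. There is a sequence $\epsilon_L\to0$, depending on the channel, such that
\[
\mathcal M\subseteq\mathcal C_L\subseteq\mathcal M+[0,\epsilon_L]^m\qquad\text{for all }L .
\]
In particular, $\bigcap_L\mathcal C_L=\mathcal M$.
\end{theorem}
\begin{proof}
See Section~\ref{ss:region}.
\end{proof}

The bound behind the converse (Lemma~\ref{lem:single}) is uniform in $B$. It therefore also covers a single interleaver per user spanning the whole codeword.

Let $C_\infty(\bH)$ be the limit, as $L\to\infty$, of the sum capacity of \eqref{eq:model} with depth $L$.

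\begin{corollary}[Form of the optimal precoder]\label{cor:var}
For every $\bH$ and compact $\mathcal X$,
\begin{equation}\label{eq:var}
C_\infty(\bH)=\sup\Psi(U_{\le m})
=\sup_{q_1,\dots,q_m}\log\sum_{\bu}\exp\Big(-\min_{\bx\in\mathcal X}\sum_{k=1}^m\ell_k(u_k,\bh_k^T\bx)\Big).
\end{equation}
Here $q_k(u|y)$ ranges over conditional laws on finite sets that are bounded away from zero, and $\ell_k(u,a)=-\E\log q_k(u|a+z)$ with $z\sim\mathcal N(0,\sigma^2)$.
\end{corollary}
\begin{proof}
The largest sum rate in $\mathcal M$ is at most $\sup\Psi(U_{\le m})$ by \eqref{eq:marton}. Lemma~\ref{lem:layers} below, with $U_k^l=U_k$, gives the reverse inequality. Next, $-\Ent(U_k|y_k)=\sup_{q_k}\E\log q_k(U_k|y_k)$. For fixed $q_k$, optimize $\bx$ for each $\bu$, and then optimize the law of $\bu$ by the Gibbs variational principle.
\end{proof}

Hence, under deep interleaving, the sum capacity is approached by a precoder that minimizes a sum of per-user losses in each slot. The role of coding is to shape its symbols, so that $\bu$ occurs with probability proportional to the summand in \eqref{eq:var}.

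\subsection{Large-system sum capacity under a peak limit}
For a large Gaussian channel, the quadratic loss turns out to be optimal.

\begin{theorem}[Sum capacity of the interleaved peak-limited downlink]\label{th:large}
Let $\kappa$ be the unique solution in $(0,\min(1,\delta))$ of
\begin{equation}\label{eq:kappa}
\frac{2P}{\pi\sigma^2}(1-\kappa)^2(\delta-\kappa)=\delta\kappa .
\end{equation}
Under Assumptions~\ref{a:1} and \ref{a:2},
\begin{equation}\label{eq:c}
\frac{C_\infty(\bH)}{n}\ \stackrel{P}{\to}\ c^\star:=-\frac\delta2\log\Big(1-\frac\kappa\delta\Big)-\log(1-\kappa)-\kappa .
\end{equation}
For every depth $L\ge1$, the sum rate $nc^\star-o(n)$ is achieved by Marton coding with the precoder
\begin{equation}\label{eq:rls}
\hat\bx(\bu)\in\arg\min_{x_i^2\le P}\|\bH\bx-\bu\|^2
\end{equation}
and finely quantized symbols $\bu$ of density proportional to $\exp\big(-\frac{\kappa}{2\delta\sigma^2}\|\bH\hat\bx(\bu)-\bu\|^2\big)$.
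\end{theorem}
\begin{proof}
See Section~\ref{ss:large}.
\end{proof}

The precoder \eqref{eq:rls} is that of \cite{ma} with zero regularization. In \eqref{eq:c}, the depth tends to infinity before $n$ does.

\subsection{Limiting cases}
As a reference, take the dirty paper sum rate under a total average power $nP$ with equal dual powers,
$c_0=\lim\frac1{2n}\log\det\big(\mathbf I+\frac{P}{\delta\sigma^2}\bH\bH^T\big)$.

\noindent{\bf Case 1 ($P/\sigma^2\to0$).} Here $\kappa\sim2P/(\pi\sigma^2)$ and $c^\star\sim P/(\pi\sigma^2)$, while $c_0\sim P/(2\sigma^2)$. The loss in power is a factor $\pi/2$, or $1.96$ dB.

\noindent{\bf Case 2 ($P/\sigma^2\to\infty$, $\delta<1$).} Here $\kappa\to\delta$ and
\[
c^\star=\frac\delta2\log\frac{2P(1-\delta)^2}{\pi\delta\sigma^2}-\log(1-\delta)-\delta+o(1).
\]
The loss in power is a factor $\frac{\pi e}{2}(1-\delta)^{(1-\delta)/\delta}$. It tends to $1.96$ dB as $\delta\to0$ and to $6.30$ dB as $\delta\to1$.

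\section{Numerical illustration}\label{s:num}
The table evaluates the limiting formulas at $\delta=1/2$, in bits per user and real channel use.
\begin{center}
\begin{tabular}{l|ccc}
$P/\sigma^2$ (dB) & $-6.2$ & $1.4$ & $13.7$\\\hline
$\kappa$ & $0.10$ & $0.25$ & $0.45$\\
Peak limit, $c^\star/\delta$ & $0.18$ & $0.61$ & $2.09$\\
Average power, $c_0/\delta$ & $0.27$ & $0.86$ & $2.58$
\end{tabular}
\end{center}

\section{Conclusion}\label{s:conc}
Independent interleavers of growing depth reduce the capacity region of a broadcast channel to Marton's region. For a large, static, peak-limited real Gaussian downlink, this yields an explicit sum capacity, attained by box-constrained least squares precoding with shaped symbols. We have not shown that $c^\star$ remains an upper bound when $L=1$. Any code that exceeds it must rely on the time alignment between users.

\section{Proof of main results}\label{s:proofs}
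\subsection{Proof of Theorem~\ref{th:region}}\label{ss:region}
\noindent{\bf Achievability.} Let $\mathbf R$ satisfy \eqref{eq:marton} and put $R_k'=I(U_k;y_k)-R_k$. Then $\sum_{k\in S}R_k'\ge\TC(U_S)$ for all $S$. Give user $k$ an i.i.d.\ codebook with message rate $(R_k-2\eta)_+$ and with $e^{N(R_k'+\eta)}$ codewords per message. The encoder selects a jointly typical tuple and draws $\bx(s)$ from its conditional law. Each user of positive rate decodes by typicality, after finely quantizing its output if necessary. By the multivariate covering lemma and the packing lemma \cite[Ch.~8]{egk}, the error probability vanishes.

The law of each codebook is invariant under permutations of time. The average error is therefore unchanged if codebook $k$ is read through $\pi_k$, so some fixed codebooks work on average over the interleavers. Time sharing across frames gives $\mathcal M\subseteq\mathcal C_L$.

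\noindent{\bf Converse.} Call finite-valued variables $(U_k^l)_{1\le k\le l\le m}$ a \emph{layered family} if they form a Markov chain with $\bx$ and $\by$ as before, and if $U_k^{l-1}$ is a function of $U_k^l$. By convention $U_k^{k-1}$ is constant.

\begin{lemma}\label{lem:single}
For each channel in Theorem~\ref{th:region} there is $\epsilon_L\to0$ with the following property. For every $B$ and every encoder, there are a finite-valued $T$ and variables $U_k^l$, which form a layered family given each value of $T$, such that
\[
\frac1N I(W_{\le l};\tilde y_{\le l})\le\Psi(U^l_{\le l}\,|\,T)+\epsilon_L,\qquad l=1,\dots,m .
\]
\end{lemma}
\begin{proof}
See Section~\ref{s:single}.
\end{proof}

\begin{lemma}\label{lem:layers}
For every layered family there is $\mathbf R^*\in\mathcal M$ with $\Psi(U^l_{\le l})\le\sum_{k\le l}R_k^*$ for all $l$.
\end{lemma}
\begin{proof}
Order the variables by increasing $l$, then by increasing $k$. Let $\mathcal P_{k,l}$ be those preceding $U_k^l$, and define
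\[
r_{k,l}=\sum_{j=k}^{l}\Ent(U_k^j|\mathcal P_{k,j})-\Ent(U_k^l|y_k),\qquad r_{k,k-1}=0 .
\]
By the chain rule, $\Psi(U^l_{\le l})=\sum_{k\le l}r_{k,l}$. Let $l_k\ge k-1$ maximize $r_{k,l}$, and put $R_k^*=r_{k,l_k}\ge0$ and $V_k=U_k^{l_k}$. The stated inequalities follow.

Now fix $S$. In each $\mathcal P_{k,j}$, retain only the variables $U_{k'}^{j'}$ with $k'\in S$ and $j'\le l_{k'}$. This can only increase the entropies, and the chain rule gives
\[
\sum_{k\in S}R_k^*\le\Ent(V_S)-\sum_{k\in S}\Ent(V_k|y_k)=\Psi(V_S).
\]
Hence $\mathbf R^*\in\mathcal M$.
\end{proof}

Let $\mathbf R$ be achievable and let $w_1\ge\dots\ge w_m\ge w_{m+1}=0$. Fano's inequality, the two lemmas and the convexity of $\mathcal M$ give $\mathbf R^*\in\mathcal M$ such that, for all $l$,
\[
\sum_{k\le l}R_k\le\sum_{k\le l}R_k^*+\epsilon_L+o(1)\qquad(B\to\infty).
\]
Multiplying by $w_l-w_{l+1}$ and summing yields $\mathbf w^T\mathbf R\le\max_{\mathbf R'\in\mathcal M}\mathbf w^T\mathbf R'+\epsilon_L\max_kw_k$. By relabeling the users, this holds for every $\mathbf w\ge0$. Since $\mathcal M$ is closed, convex and downward closed in $\mathbb R_+^m$, it contains $((R_k-\epsilon_L)_+)_k$. \hfill$\square$

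\subsection{Proof of Theorem~\ref{th:large}}\label{ss:large}
The left side of \eqref{eq:kappa} decreases to zero on $(0,\min(1,\delta))$ and the right side increases from zero. So $\kappa$ exists and is unique.

\noindent{\bf Lower bound.} Let $v=\delta\sigma^2/\kappa$, and let $\bu$ and $\bx=\hat\bx(\bu)$ be as in the theorem. Bounding each conditional entropy by the cross entropy with $\mathcal N(y_k,v)$ gives
\begin{equation}\label{eq:wills}
h(\bu)-\sum_kh(u_k|y_k)\ge\log\int\frac{e^{-\dist(\bu,\bH\mathcal X)^2/(2v)}}{(2\pi v)^{m/2}}\,d\bu-\frac{m\sigma^2}{2v}.
\end{equation}
The left side is the limit of $\Psi$ under increasingly fine quantization of the $u_k$. It is therefore achievable and at most $C_\infty(\bH)$.

By Hadwiger's formula \cite{hadwiger}, \cite[Thm.~2.1]{mourtada}, the integral equals $\sum_jV_j(\bH\mathcal X)(2\pi v)^{-j/2}$, where $V_j$ is the $j$-th intrinsic volume. For the zonotope $\bH\mathcal X$ \cite{schneider},
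\[
V_j(\bH\mathcal X)=(2\sqrt P)^j\sum_{|S|=j}\det(\bH_S^T\bH_S)^{1/2},
\]
where $\bH_S$ consists of the columns in $S$.

Keep only $j=\lfloor\kappa n\rfloor$ and apply the arithmetic-geometric mean inequality to the sum over $S$. Each $\det(\bH_S^T\bH_S)$ is a product of independent variables $\chi^2_{m-i}/n$, $0\le i<j$. Its logarithm has mean $\log\frac{m!}{(m-j)!\,n^j}+O(1)$ and variance $O(1)$, and so does the average of these logarithms over $S$. Thus, up to a term vanishing in probability, the right side of \eqref{eq:wills} divided by $n$ is at least
\[
-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)+\frac{\delta\log\delta-(\delta-\kappa)\log(\delta-\kappa)}2-\kappa+\frac\kappa2\log\frac{2P\kappa}{\pi\delta\sigma^2}.
\]
By \eqref{eq:kappa}, this equals $c^\star$.

\noindent{\bf Upper bound.} The next lemma controls decoders that do not depend on the channel. We then show that tailoring them to $\bH$ gains only $o(n)$.

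\begin{lemma}\label{lem:avg}
Under Assumption~\ref{a:1}, let $K\ni\mathbf 0$ be a translate of $\mathcal X/\sqrt n$ and let $\bG$ be an $m\times n$ standard Gaussian matrix. Let a finite-valued $U$ and $\bx\in K$ depend arbitrarily on $\bG$. Let $\by=\bG\bx+\mathbf z$, with $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ independent of $(U,\bx,\bG)$. Then
\[
I(U;\by)-I(U;\bG)\le nc^\star+O(\sqrt n),
\]
with a constant depending only on $\delta$, $P$ and $\sigma$.
\end{lemma}
\begin{proof}
See Section~\ref{s:avg}.
\end{proof}

\noindent\underline{Step 1: Removing large input eigenvalues.}
For $\zeta\in(0,1)$, let $C^\zeta(\bH)$ be the supremum of $\Psi(U_{\le m})$ over laws with $\|\mathrm{Cov}(\bx)\|\le\zeta n$. Given any law, start with a constant variable $V$. While $\E\|\mathrm{Cov}(\bx|V)\|>\zeta^2n$, append to $V$ the projection of $\bx$ on a top eigenvector of $\mathrm{Cov}(\bx|V)$, quantized with step $\zeta\sqrt n$.

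Each round lowers $\E\operatorname{tr}\mathrm{Cov}(\bx|V)\le nP$ by at least $3\zeta^2n/4$. The procedure therefore stops with $\Ent(V)=O_\zeta(1)$ and $\mathbb P[\|\mathrm{Cov}(\bx|V)\|>\zeta n]\le\zeta$. By \eqref{eq:Psi}, $\Psi(U_{\le m})\le\Psi(U_{\le m}|V)+\Ent(V)$. Hence
\begin{equation}\label{eq:pin}
(1-\zeta)C_\infty(\bH)\le C^\zeta(\bH)+O_\zeta(1).
\end{equation}

\noindent\underline{Step 2: A finite family of decoders.}
Fix $\eta>0$ and a law with $\|\mathrm{Cov}(\bx)\|\le\zeta n$. A fixed grid in $\mathcal X$ with at most $(2+\sqrt{P/\zeta})^n$ points contains a point $\ba$ within $\sqrt{\zeta n}$ of $\E\bx$. Then
\begin{equation}\label{eq:op}
\|\E(\bx-\ba)(\bx-\ba)^T\|\le2\zeta n .
\end{equation}
We make three replacements, using the lemmas of Section~\ref{s:tech}.
\begin{enumerate}
\item Replace $y_k$ by $y_k'=[y_k-\bh_k^T\ba]$, with the quantizer of Lemma~\ref{lem:quant}. This lowers $\Psi$ by at most $\eta(m+4nP\|\bH\|^2)$.
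\item Replace $U_k$ by the rounding (Lemma~\ref{lem:round}) of the conditional law of $y_k'$ given $U_k$. This lowers each $I(U_k;y_k')$ by at most $\eta$ and does not increase $\TC$.
\item Replace the conditional law of the new $U_k$ given $y_k'$ by its normalized rounding $q_k$. Then $-\Ent(U_k|y_k')\le\E\log q_k(U_k|y_k')+\eta$.
\end{enumerate}
The $q_k$ lie in a finite family $\mathcal Q$ that depends on $\eta$ but not on $\zeta$ or $n$. The functions $\ell_k(u,a)=-\E\log q_k(u|[a+z])$ are Gaussian averages of bounded functions, so they are $b$-Lipschitz in $a$ for some $b=b(\eta)$. On the event $\|\bH\|\le2+\sqrt\delta$, whose probability tends to one,
\begin{equation}\label{eq:net}
C^\zeta(\bH)\le\max_{q\in\mathcal Q^m,\ \ba}\Phi_{q,\ba}(\bH)+O(\eta n).
\end{equation}
Here
\[
\Phi_{q,\ba}(\bH)=\sup\Big\{\Ent(U_{\le m})-\sum_k\E\,\ell_k\big(U_k,\bh_k^T(\bx-\ba)\big)\Big\},
\]
and the supremum is over laws of $(U_{\le m},\bx)$ that satisfy \eqref{eq:op}.

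\noindent\underline{Step 3: Mean and concentration.}
Put $\bG=\sqrt n\,\bH$. By \eqref{eq:op} and the Cauchy--Schwarz inequality, $\Phi_{q,\ba}$ is $b\sqrt{2\zeta m}$-Lipschitz in $\bG$ for the Frobenius norm. Gaussian concentration gives
\[
\mathbb P[\Phi_{q,\ba}>\E\Phi_{q,\ba}+\eta n]\le\exp\Big(-\frac{\eta^2n}{4b^2\delta\zeta}\Big).
\]
For small $\zeta$, this survives a union bound over the at most $|\mathcal Q|^m(2+\sqrt{P/\zeta})^n$ pairs $(q,\ba)$.

For a fixed pair, choose for each $\bH$ a law within $1$ of the supremum. By the Lipschitz bound, this choice can be piecewise constant, hence measurable. With $U=U_{\le m}$ and $\by=\bH(\bx-\ba)+\mathbf z$,
\[
\E\Phi_{q,\ba}\le\Ent(U|\bG)-\Ent(U|\by)+1=I(U;\by)-I(U;\bG)+1 .
\]
Lemma~\ref{lem:avg}, with $K=(\mathcal X-\ba)/\sqrt n$, bounds this by $nc^\star+O(\sqrt n)$. Combine this with \eqref{eq:pin} and \eqref{eq:net}, and let $n\to\infty$, then $\zeta\to0$, then $\eta\to0$. \hfill$\square$

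\section{Proof of Lemma~\ref{lem:single}}\label{s:single}
We bound $\Ent(\tilde y_{\le l}|W_{\le l})$ from below by sweeping through the slots. At each slot we reveal its outputs and forget which user indices it matched. Revealing contributes the terms $\Ent(y_k|U_k)$, and forgetting contributes $\TC$.

\noindent{\bf Reductions.} For the channel \eqref{eq:model}, apply the quantizer of Lemma~\ref{lem:quant} to every output. Since the noise is i.i.d., the information lost is at most the sum of the single-letter losses. Since $\mathcal X$ is compact, this is an arbitrarily small multiple of $N$. Quantization can only lower $\Psi$. We may therefore assume that all outputs lie in a finite set $\mathcal Y$.

Next, relabel the slots by one more independent uniform frame-preserving permutation. This leaves every $\tilde y_k$ unchanged. With $\tau_s=(\pi_1(s),\dots,\pi_m(s))$, we then have:
\begin{itemize}
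\item[(a)] The $\pi_k$ are independent, uniform and independent of the messages.
\item[(b)] Given the messages, interleavers and inputs, the $\by(s)$ are independent and follow the channel law.
\item[(c)] Given the messages and $\tilde y_{\le m}$, the triples $(\tau_s,\bx(s),\by(s))$ are exchangeable within each frame.
\end{itemize}

Fix $\eta\in(0,1)$ and an integer $M$. Below, $O(\cdot)$ and $o(1)$ refer to $L\to\infty$ and depend only on $m$, $|\mathcal Y|$, $\eta$ and $M$. Let $t\in\{1,\dots,L\}$ be the position of slot $s$ in its frame. Call $s$ \emph{good} if $t\ge\sqrt L$.

\noindent{\bf A telescoping sum.} Independently of everything else, mark each pair $(k,i)$ as erased with probability $\eta$. Fix a level $l$. Let $O_s$ be the set of triples $(k,i,\tilde y_k(i))$ with $k\le l$, $i\in\pi_k(\{1,\dots,s\})$ and $(k,i)$ not erased. Let $p_s$ be the conditional law of $\tilde y_{\le l}$ given $(W_{\le l},\tau_{s+1},\dots,\tau_N)$. Write $p_s(O)$ for the probability that $p_s$ assigns to the values listed in $O$.

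The quantity $F(s)=-\E\log p_s(O_s)$ satisfies $F(0)=0$ and $F(N)\le\Ent(\tilde y_{\le l}|W_{\le l})$. Its increments are
\begin{equation}\label{eq:step}
F(s)-F(s-1)=\underbrace{\E\log\frac{p_{s-1}(O_{s-1})}{p_s(O_{s-1})}}_{D_s}
+\underbrace{\E\log\frac1{p_s(O_s|O_{s-1})}}_{J_s}.
\end{equation}
Both terms are nonnegative. In particular,
\begin{equation}\label{eq:sumD}
\sum_sD_s\le Nm\log|\mathcal Y|.
\end{equation}

\noindent{\bf The auxiliary variables.} Fix a good slot $s$. Let $\mathcal A_k$ be the image under $\pi_k$ of the first $t$ slots of its frame. This set is determined by $\tau_{s+1},\dots,\tau_N$. Let $\mathcal E_k$ consist of the erased indices in $\mathcal A_k$ together with $\pi_k(s)$. Define
\[
\Gamma_l=(W_{\le l},\ \tau_{s+1},\dots,\tau_N,\ \mathcal E_1,\dots,\mathcal E_m,\ O_{s-1}).
\]
The same marks are used at all levels, so $\Gamma_{l-1}$ is a function of $\Gamma_l$.

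Let $\Gamma_l^0$ be $\Gamma_l$ with the output values deleted. By (a), given $\Gamma_l^0$, the tuple $\tau_s$ is uniform on $\prod_k\mathcal E_k$. Indeed, it is a priori uniform on $\prod_k\mathcal A_k$, and the probability of observing $\mathcal E_k$ is the same for every value of $\pi_k(s)$ in $\mathcal E_k$.

For $k\le l$ and $i\in\mathcal E_k$, let $\hat u^l_{k,i}$ be the rounding (Lemma~\ref{lem:round}) of $p_s(\tilde y_k(i)=\cdot\,|O_{s-1})$. Give $i$ the label $(\hat u^k_{k,i},\dots,\hat u^l_{k,i})$, which is a function of $\Gamma_l$. Define:
\begin{itemize}
\item $U_k^l$, the label of $\pi_k(s)$;
\item $\nu_k^l$, the empirical law of the labels over $\mathcal E_k$;
\item $Q$, the collection of the roundings of all $\nu_k^l$, $1\le k\le l\le m$.
\end{itemize}
Then $Q$ is a function of $\Gamma_m$ with at most $q=q(m,|\mathcal Y|,\eta)$ values. By (b), $(\tau_s,\Gamma_m)-\bx(s)-\by(s)$ is a Markov chain. So the $U_k^l$ form a layered family given $Q$.

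\noindent{\bf Lower bound on $D_s$.} Given $(\Gamma_l^0,\tau_s)$, the values in $O_{s-1}$ have law $p_{s-1}$, whereas $p_s$ depends only on $\Gamma_l^0$. Cross entropy dominates entropy, so
\[
D_s\ge I(\tau_s;O_{s-1}|\Gamma_l^0)
=\E\,D\Big(P_{\tau_s|\Gamma_l}\,\Big\|\,\mathrm{Unif}\prod_k\mathcal E_k\Big)
\ge\E\,D\Big(P_{U^l_{\le l}|\Gamma_l}\,\Big\|\,\bigotimes_{k\le l}\nu_k^l\Big).
\]
The last step is data processing. Lemma~\ref{lem:round} gives $-\E\log\nu_k^l(U_k^l)\ge\Ent(U_k^l|Q)-\eta$. Also, $\Ent(U^l_{\le l}|\Gamma_l)\le\Ent(U^l_{\le l}|Q)+I(\tau_s;Q|\Gamma_l)$. Therefore
\begin{equation}\label{eq:D}
D_s\ge\TC(U^l_{\le l}|Q)-m\eta-I(\tau_s;Q|\Gamma_l).
\end{equation}

\noindent{\bf Lower bound on $J_s$.} Let $\mu$ be the joint law under $p_s(\cdot|O_{s-1})$ of the $l$ coordinates $(k,\pi_k(s))$, $k\le l$. Let $\Delta_s$ be the total variation distance between $\mu$ and the product of its marginals. Both are functions of $(\tau_s,\Gamma_l)$. We first show that $\Delta_s$ is small on average.

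Let $\mathsf P$ be the true law of $(\tau_s,\Gamma_l)$. Let $\mathsf P_0$ keep the law of $(\tau_s,\Gamma_l^0)$ but draw the outputs from $p_s$. Then $D(\mathsf P\|\mathsf P_0)=D_s$. Under $\mathsf P_0$, the expected relative entropy between $\mu$ and the product of its marginals is
\[
\sum_{k\le l}\Big[\Ent\big(\tilde y_k(\pi_k(s))\,\big|\,\tau_s,\Gamma_l\big)-\Ent\big(\tilde y_k(\pi_k(s))\,\big|\,\tau_s,\Gamma_l,(\tilde y_j(\pi_j(s)))_{j<k}\big)\Big].
\]
The two entropies average the same bounded function, namely the entropy under $p_s$ of coordinate $(k,\pi_k(s))$ given a set of revealed coordinates. They differ only in that, for $j<k$, the hidden set $\mathcal E_j$ is replaced by $\mathcal E_j\setminus\{\pi_j(s)\}$.

Given $(W_{\le l},\tau_{s+1},\dots,\tau_N)$, these hidden sets are uniform subsets of $\mathcal A_j$, of sizes $1+\mathrm{Bin}(t-1,\eta)$ and $\mathrm{Bin}(t-1,\eta)$, independent of the other users' sets and indices. Their laws are at total variation distance $O(t^{-1/2})$. The sum is thus $O(L^{-1/4})$, and Pinsker's inequality gives $\E_{\mathsf P_0}\Delta_s=O(L^{-1/8})$.

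For $\theta>0$, the variational formula for relative entropy gives
\[
\theta\,\E\Delta_s\le D_s+\log\E_{\mathsf P_0}e^{\theta\Delta_s}\le D_s+e^\theta\,\E_{\mathsf P_0}\Delta_s .
\]
Take $\theta=\frac18\log L$ and use \eqref{eq:sumD}. This yields
\begin{equation}\label{eq:Delta}
\frac1N\sum_{s\text{ good}}\E\Delta_s=o(1).
\end{equation}

With probability at least $1-m\eta$, independently of $(\tau_s,\Gamma_l,\by(s))$, no index of slot $s$ is erased. Hence $J_s\ge(1-m\eta)\,\E[-\log\mu(y_{\le l}(s))]$. Every rounded probability is at least $\eta/|\mathcal Y|$, so
\[
\mu(y_{\le l})\le\prod_{k\le l}\hat u^l_{k,\pi_k(s)}(y_k)+\Delta_s\le e^{O(\Delta_s)}\prod_{k\le l}\hat u^l_{k,\pi_k(s)}(y_k).
\]
Using Lemma~\ref{lem:round} and $J_s\ge0$, we obtain
\begin{equation}\label{eq:J}
J_s\ge\sum_{k\le l}\Ent(y_k(s)|U_k^l,Q)-m\eta-m^2\eta\log|\mathcal Y|-O(\E\Delta_s).
\end{equation}

\noindent{\bf The variable $Q$ says little about slot $s$.} For $1\le j\le M$, let $\mathsf P^{(j)}$ be the experiment in which the indices of all slots $s-j+1,\dots,s$ are placed in the sets $\mathcal E_k$, and their outputs are omitted from $\Gamma_l$. We keep $Q$ as the same function of $\Gamma_m$. Thus $\mathsf P^{(1)}$ is the original experiment.

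The erasure marks, read in slot order, are i.i.d.\ and independent of everything else. By (c), the law of $(\tau_s,\by(s),\Gamma_m)$ depends on the marks of the $t-1$ earlier slots of the frame only through the number of slots with each of the $2^m$ erasure patterns. The likelihood ratio of these counts under $\mathsf P^{(j)}$ and $\mathsf P^{(1)}$ is
\[
\binom{Z}{j-1}\Big/\E\binom{Z}{j-1},
\]
where $Z\sim\mathrm{Bin}(t-1,\eta^m)$ counts the fully erased slots. Its variance is $O(1/t)$, so the two laws are within $O(L^{-1/4})$ in total variation.

A perturbation of size $d$ in total variation changes any conditional entropy of a variable with $a\ge2$ values by $O(d\log(a/d))$. Since $\tau_s$ has at most $L^m$ values, the conditional entropies of $\tau_s$ and $y_k(s)$ used below agree up to $o(1)$ across these experiments.

Let $f(s)=\Ent(\tau_s|\Gamma_l)$ under $\mathsf P^{(1)}$. Under $\mathsf P^{(M)}$, the last $M$ slots are exchangeable given $\Gamma_m$. Moreover, adjoining $\tau_s,\dots,\tau_{s-i+1}$ to $\Gamma_l$ produces exactly the observation $\Gamma_l$ of experiment $\mathsf P^{(M-i)}$ at slot $s-i$. Under $\mathsf P^{(M)}$ we therefore have
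\[
M\,\Ent(\tau_s|\Gamma_l,Q)\ge\Ent(\tau_s,\dots,\tau_{s-M+1}|\Gamma_l)-\log q=\sum_{i=0}^{M-1}f(s-i)-\log q+o(1).
\]
Returning to $\mathsf P^{(1)}$,
\[
I(\tau_s;Q|\Gamma_l)\le\frac1M\sum_{i=0}^{M-1}\big(f(s)-f(s-i)\big)+\frac{\log q}M+o(1).
\]
Over the good slots of a frame, the first term telescopes to at most $Mm\log L$. Hence
\begin{equation}\label{eq:Q}
\frac1N\sum_{s\text{ good}}I(\tau_s;Q|\Gamma_l)\le\frac{\log q}M+o(1).
\end{equation}

In the same way,
\[
\Ent(y_k(s)|Q)\ge\frac{\Ent(y_k(s-M+1),\dots,y_k(s))-\log q}{M}-o(1).
\]
By exchangeability and Han's inequality, the entropy in the numerator is at least $M/L$ times the entropy of $y_k$ on the whole frame. By (c), $\pi_k$ is independent of $\tilde y_k$, so the latter is at least the entropy of $\tilde y_k$ on that frame. Summing over slots,
\begin{equation}\label{eq:Y}
\frac1N\Ent(\tilde y_k)\le\frac1N\sum_{s\text{ good}}\Ent(y_k(s)|Q)+\frac{\log q}M+o(1).
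\end{equation}

\noindent{\bf Combining the bounds.} By \eqref{eq:step},
\[
I(W_{\le l};\tilde y_{\le l})\le\sum_{k\le l}\Ent(\tilde y_k)-\sum_{s\text{ good}}(D_s+J_s).
\]
Let $s$ be uniform on $\{1,\dots,N\}$, take constant auxiliaries when $s$ is not good, and set $T=(s,Q)$. Inserting \eqref{eq:D}--\eqref{eq:Y} gives, for every $l$,
\[
\frac1NI(W_{\le l};\tilde y_{\le l})\le\Psi(U^l_{\le l}|T)+(2m+m^2\log|\mathcal Y|)\eta+\frac{(m+1)\log q}M+o(1).
\]
The error terms do not depend on $B$ or on the encoder. They become arbitrarily small if we choose the quantizer, then $\eta$, then $M$, and finally $L$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:avg}}\label{s:avg}
We construct a vector close to $\bG\bx$ whose information about $U$ is controlled, and reveal it to the receiver as in the dirty paper converse.

Since $\|\bx\|\le2\sqrt P$, we have $I(U;\by)=O(n)$, so we may assume $I(U;\bG)=O(n)$. For $\lambda\ge0$ and $\bh\sim\mathcal N_n$, coordinatewise integration gives
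\[
\omega(\lambda):=\log\E\max_{\mathbf w\in K}e^{\lambda\bh^T\mathbf w-\lambda^2\|\mathbf w\|^2/2}=n\log\Big(1+\lambda\sqrt{\tfrac{2P}{\pi n}}\Big).
\]
Put $r=(1-\kappa)\sqrt{2Pn/\pi}$ and $\Lambda=-\log(1-\kappa)-\kappa$. Maximizing over $\lambda$ shows that
\begin{equation}\label{eq:leg}
\omega(\lambda)\le n\Lambda+\lambda r\qquad(\lambda\ge0).
\end{equation}

Shrink $\bx$ to $\bx'\in K$ so that $\|\bx-\bx'\|\le1/n$ and $\rho=\|\bx'\|$ is a multiple of $1/n$. Partition $\mathbb R^m$ into cubes of diameter $1$, and let $\mathsf C$ be the cube containing $\bG\bx'$. Let $\iota=\log\frac{P(U|\bG)}{P(U)}$.

\noindent{\bf A family of couplings.} Fix values $u$ and $\rho$, and an integer $j\ge1$. For each cube $C$, let
\[
\mu(C)=\E\big[e^{-\iota}\mathbf 1\{\mathsf C=C,\ \|\bx'\|=\rho\}\,\big|\,U=u\big].
\]
For a finitely supported nonzero $f\ge0$, apply Lemma~\ref{lem:gordon} to $\varphi(\mathbf v)=\max_C[\log f(C)-j\dist(\mathbf v,C)]$. The factor $e^{-\iota}$ undoes the conditioning of $\bG$ on $U=u$. With $\bg\sim\mathcal N_m$, we get
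\[
\sum_Cf(C)\mu(C)\le e^{\omega(j)}\,\E\max_Cf(C)e^{-j\dist(\rho\bg,C)}.
\]

It follows that there are functions $\vartheta_C\ge0$ with $\sum_C\vartheta_C\le1$ and
\[
\mu(C)\le e^{\omega(j)}\,\E\big[\vartheta_C(\bg)e^{-j\dist(\rho\bg,C)}\big]\quad\text{for all }C.
\]
Indeed, the nonnegative sequences admitting such a bound form a convex set. This set is compact in the product topology, by weak compactness of the $\vartheta_C$, and the preceding inequality says that no continuous linear functional separates $\mu$ from it.

Given $(U,\rho,\mathsf C)$, and independently of everything else, draw $\bg_j$ with density proportional to $\vartheta_{\mathsf C}(\bg)e^{-j\dist(\rho\bg,\mathsf C)}$ relative to $\mathcal N_m$. Let $\bg_0\sim\mathcal N_m$ be independent, and put $d_j=\dist(\rho\bg_j,\mathsf C)$. For all $j\ge0$ and all functions $a\ge0$,
\begin{equation}\label{eq:dom}
\E\big[e^{jd_j-\iota}\,\mathbf 1\{\|\bx'\|=\rho\}\,a(\bg_j)\,\big|\,U=u\big]\le e^{\omega(j)}\,\E a(\bg).
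\end{equation}

\noindent{\bf Selecting two couplings.} By \eqref{eq:dom}, $\Xi=\sum_{j\ge1}j^{-2}e^{jd_j-\iota-\omega(j)}$ has mean $O(n)$. Also $\omega(j)=O(n\sqrt j)$ and $\E\iota_+\le I(U;\bG)+1$. Hence $d_j\le A/\sqrt j$ for all $j\ge1$, where $A=\iota_++\log(1+\Xi)+O(n)$ has mean $O(n)$. Moreover $\E d_0=O(\sqrt n)$.

Let $j_+$ be the first $j\ge0$ with $\lfloor d_j\rfloor\le r$, so that $j_+\le A^2+1$. Put $j_-=\max(j_+-1,0)$, $e_\pm=\lfloor d_{j_\pm}\rfloor$ and $V=(n\rho,j_+,e_-,e_+)$. A nonnegative integer variable $Z$ satisfies $\Ent(Z)\le2\E\log(1+Z)+1$, so $\Ent(V)=O(\log n)$.

Set $\theta=0$ if $j_+=0$. Otherwise, choose $\theta\in[0,1]$ with $\theta e_-+(1-\theta)e_+=r$. In both cases $\theta$ is a function of $V$, and
\begin{equation}\label{eq:cross}
\theta e_-+(1-\theta)e_+\le r,\qquad \theta j_-(e_--r)+(1-\theta)j_+(e_+-r)\ge-r .
\end{equation}

Let $\nu_\pm$ be the law of $\bg_{j_\pm}$ given $(U,V)=(u,v)$. Restricting \eqref{eq:dom} to $\{V=v\}$ gives, almost everywhere,
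\[
P(v|u)\,\frac{d\nu_\pm}{d\mathcal N_m}(\bg)\;\E\big[e^{j_\pm e_\pm-\iota}\,\big|\,u,v,\bg_{j_\pm}=\bg\big]\le e^{\omega(j_\pm)}.
\]
Taking logarithms and using Jensen's inequality and \eqref{eq:leg},
\begin{equation}\label{eq:KL}
D(\nu_\pm\|\mathcal N_m)\le\E[\iota|u,v]+n\Lambda-j_\pm(e_\pm-r)-\log P(v|u).
\end{equation}

\noindent{\bf Interpolating the couplings.} Let $\mathbf s$ be $\bG\bx'$ plus an independent uniform point of the unit ball. Then $\|\mathbf s-\rho\bg_{j_\pm}\|\le e_\pm+3$. Given $(U,V)$, the vector $\mathbf s$ has a bounded density and a finite second moment. Let $T_\pm$ be the quadratic optimal transport maps from its law to $\nu_\pm$, and set
\[
\bg^*=\theta T_-(\mathbf s)+(1-\theta)T_+(\mathbf s).
\]
The maps $T_\pm$ maximize correlation with $\mathbf s$. So the conditional $L^2$ norm of $\mathbf s-\rho T_\pm(\mathbf s)$ is at most $e_\pm+3$. By \eqref{eq:cross},
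\[
\E\|\bG\bx-\rho\bg^*\|^2\le(r+O(1))^2 .
\]

Relative entropy with respect to $\mathcal N_m$ is convex along generalized geodesics \cite[Ch.~9]{ags}. That is, the conditional law of $\bg^*$ has relative entropy at most $\theta D(\nu_-\|\mathcal N_m)+(1-\theta)D(\nu_+\|\mathcal N_m)$. With \eqref{eq:cross} and \eqref{eq:KL}, this yields
\[
I(U,V;\bg^*)\le I(U;\bG)+n\Lambda+r+\Ent(V).
\]

All these variables are independent of $\mathbf z$. Therefore
\begin{align*}
I(U;\by)&\le I(U,V;\bg^*)+\Ent(\rho)+h(\by-\rho\bg^*)-h(\mathbf z)\\
&\le I(U;\bG)+n\Lambda+\frac m2\log\Big(1+\frac{r^2}{m\sigma^2}\Big)+O(\sqrt n).
\end{align*}
By \eqref{eq:kappa}, $r^2/(m\sigma^2)=\kappa/(\delta-\kappa)$. The right side is thus $I(U;\bG)+nc^\star+O(\sqrt n)$. \hfill$\square$

\section{Useful technical lemmas}\label{s:tech}
\begin{lemma}[Rounding]\label{lem:round}
For a law $v$ on a finite set $\mathcal A$, let $\hat v(a)$ be the least positive multiple of $\eta/|\mathcal A|$ that is at least $v(a)$. Then $\hat v$ ranges over a finite set. If $\hat v$ is a function of $T$ and $A$ takes values in $\mathcal A$, then
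\[
\Ent(A|T)-\eta\le-\E\log\hat v(A)\le-\E\log v(A).
\]
\end{lemma}
\begin{proof}
We have $\hat v\ge v$ and $\sum_a\hat v(a)\le1+\eta$. Normalize $\hat v$ and use that cross entropy dominates entropy.
\end{proof}

\begin{lemma}[Quantization]\label{lem:quant}
For every $\eta>0$ there is a finite quantizer $[\cdot]$ such that $I(S;y\,|\,[y])\le\eta(1+\E S^2)$ whenever $y=S+z$ and $z\sim\mathcal N(0,\sigma^2)$ is independent of $S$.
\end{lemma}
\begin{proof}
Let $P_a=\mathcal N(a,\sigma^2)$. Along refining quantizers that generate the Borel sets, the continuous functions $a\mapsto D(P_a\|P_0)-D([P_a]\|[P_0])$ decrease to zero. By Dini's theorem, they are eventually at most $\eta/2$ on any given interval $[-A,A]$. This bounds $I(S;y|[y])$ by $\eta/2$ when $|S|\le A$.

In general, condition on whether $|S|>A$, an event of probability $p\le\E S^2/A^2$. Its indicator has entropy at most $2\sqrt p$, so
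\[
I(S;y|[y])\le\frac\eta2+2\sqrt p+\frac p2\log\Big(1+\frac{\E S^2}{p\sigma^2}\Big)\le\frac\eta2+\frac{2\sqrt{\E S^2}}A+\frac{\E S^2}{2A\sigma}.
\]
Take $A$ large.
\end{proof}

The last lemma is an exponential form of Gordon's comparison \cite{gordon}, in the spirit of \cite{stojnic}.

\begin{lemma}[Gaussian comparison]\label{lem:gordon}
Let $\varphi:\mathbb R^m\to\mathbb R$ be $\lambda$-Lipschitz, and let $\mathcal S$ be a nonempty compact subset of the sphere of radius $\rho$ in $\mathbb R^n$. For standard Gaussian $\bG$, $\bg$ and $\bh$,
\[
\E\max_{\bx\in\mathcal S}e^{\varphi(\bG\bx)}\le\E e^{\varphi(\rho\bg)}\cdot\E\max_{\bx\in\mathcal S}e^{\lambda\bh^T\bx-\lambda^2\rho^2/2}.
\]
\end{lemma}
\begin{proof}
By approximation, take $\mathcal S$ finite and $\varphi$ smooth with bounded Hessian. With $\bG$, $\bg$, $\bh$ independent and $\beta>1$, put
\[
\psi_t(\bx)=\varphi\big(\sqrt t\,\bG\bx+\sqrt{1-t}\,\rho\bg\big)+\sqrt{1-t}\,\lambda\bh^T\bx-\tfrac{(1-t)\lambda^2\rho^2}2,\qquad
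Z_t=\Big(\sum_{\bx}e^{\beta\psi_t(\bx)}\Big)^{1/\beta}.
\]
Let $\langle\cdot\rangle$ average over independent $\bx,\bx'$ drawn with weights proportional to $e^{\beta\psi_t}$. Let $\mathbf p,\mathbf p'$ be the corresponding gradients of $\varphi$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E Z_t=-\frac{\beta-1}2\,\E\Big[Z_t\big\langle(\rho^2-\bx^T\bx')(\lambda^2-\mathbf p^T\mathbf p')\big\rangle\Big]\le0 .
\]
Thus $\E Z_1\le\E Z_0$. Let $\beta\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lse} M.~A. Sedaghat, A.~Bereyhi, and R.~R. M\"uller, ``LSE precoders for massive MIMO with signal constraints: Fundamental limits,'' arXiv:1612.07902.
\bibitem{ma} X.~Ma, A.~Kammoun, A.~M. Alrashdi, T.~Ballal, T.~Y. Al-Naffouri, and M.-S. Alouini, ``Asymptotic analysis of RLS-based digital precoder with limited PAPR in massive MIMO,'' arXiv:2205.12077.
\bibitem{costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
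\bibitem{wss} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{pp} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region for three user discrete broadcast channel based on coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{hll} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{bicm} G.~Caire, G.~Taricco, and E.~Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{idma} L.~Ping, L.~Liu, K.~Wu, and W.~K. Leung, ``Interleave-division multiple-access,'' \emph{IEEE Trans. Wireless Commun.}, vol.~5, 2006.
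\bibitem{sand} A.~Sanderovich, S.~Shamai, Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{aguerri} I.~Estella Aguerri, A.~Zaidi, G.~Caire, and S.~Shamai, ``On the capacity of cloud radio access networks with oblivious relaying,'' arXiv:1710.09275.
\bibitem{sl} ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853.
\bibitem{wu} Z.~Wu, J.~Ma, Y.-F. Liu, and B.~Clerckx, ``Asymptotic analysis of nonlinear one-bit precoding in massive MIMO systems via approximate message passing,'' arXiv:2509.13955.
\bibitem{dytso} A.~Dytso, M.~Goldenbaum, S.~Shamai, and H.~V. Poor, ``Upper and lower bounds on the capacity of amplitude-constrained MIMO channels,'' arXiv:1708.09517.
\bibitem{favano} A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints,'' arXiv:2111.13179.
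\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{mont} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{hadwiger} H.~Hadwiger, ``Das Wills'sche Funktional,'' \emph{Monatsh. Math.}, vol.~79, 1975.
\bibitem{mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279.
\bibitem{gordon} Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, 1985.
\bibitem{stojnic} M.~Stojnic, ``Lifting/lowering Hopfield models ground state energies,'' arXiv preprint, 2013.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd~ed. Birkh\"auser, 2008.
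\bibitem{egk} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge Univ. Press, 2014.
\end{thebibliography}
\end{document}
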